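\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\bf\LARGE Causal betweenness without fine-tuning}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

\begin{center}
{\bf Abstract}
\end{center}

\noindent{\small We ask which finite lists of statements of
Reichenbach's causal betweenness can hold in some finite Bayesian
network for a set of parameters of positive measure. For events that
fix the values of some of the nodes, the answer is a convexity
condition that can be tested in polynomial time. For arbitrary events,
the acyclicity condition of Chv\'atal and Wu is not sufficient, and
the problem is decidable but NP-hard.}

\section{Introduction}

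Write $AB$ for the intersection of events $A$ and $B$. In the theory of
time order of Reichenbach (1956), an event $B$ lies {\em causally
between\/} $A$ and $C$ when
\begin{gather}
\Prob(AC)>\Prob(A)\Prob(C),\label{cb1}\\
\Prob(C|B)>\Prob(C|A),\label{cb2}\\
\Prob(A|B)>\Prob(A|C),\label{cb3}\\
\Prob(ABC)\Prob(B)=\Prob(AB)\Prob(BC),\label{cb4}\\
\Prob(B-A)>0,\quad \Prob(B-C)>0.\label{cb5}
\end{gather}
Equation (\ref{cb4}) says that $B$ screens off $A$ from $C$. The five
conditions imply $\Prob(ABC)>0$. With
\[
L(A,B)=\frac{\Prob(AB)}{\Prob(A)\Prob(B)},
\]
the first three read $1<L(A,C)<\min\{L(A,B),L(B,C)\}$.

A {\em betweenness\/} on a finite set $X$ is a set $\cB$ of ordered
triples of distinct elements that contains, along with each $(A,B,C)$,
its reversal $(C,B,A)$ and no other rearrangement. The directed graph
$G(\cB)$ has an edge from $\{A,B\}$ to $\{A,C\}$ for each $(A,B,C)$ in
$\cB$. Chv\'atal and Wu (2012) proved that a ternary relation is an
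{\em abstract causal betweenness\/}, meaning that it is isomorphic to
the causal betweenness on a finite set of events, exactly when it is a
betweenness with acyclic $G(\cB)$. In particular, every betweenness
such that
\begin{equation}\label{trans}
(A,B,C),(A,D,B)\in\cB\;\Rightarrow\;(A,D,C)\in\cB
\end{equation}
is of this kind. Chv\'atal, Mat\'u\v{s} and Zw\'ol\v{s} (2016) solved
the corresponding problem for Reichenbach's conjunctive forks.

Both papers obtain the required instances of screening off by adjusting
probabilities until the equations hold. Reichenbach wanted these
equations to reveal causal structure, and an equation that disappears
under a slight change of the underlying chances need not reveal any.
For this reason, causal inference excludes such coincidences, under the
names of faithfulness (Spirtes, Glymour and Scheines 2000), stability
(Pearl 2009), and no fine-tuning (Wood and Spekkens 2015). We ask what
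becomes of the theorem of Chv\'atal and Wu once they are excluded.

By a {\em causal net\/} we mean a finite acyclic directed graph with a
finite set of at least two values at each node. A {\em state\/} assigns
a value to every node, and an {\em event\/} is any set of states. An
event is {\em conjunctive\/} if it consists of all the states that have
prescribed values at some of the nodes. A {\em parameter\/} specifies,
for each node and each assignment of values to its parents, a strictly
positive distribution on the values of that node. The probability of a
state is the product of the corresponding entries. The parameters form
a product of open simplices, which carries Lebesgue measure.

Call a betweenness $\cB$ {\em stable\/} if its elements can be
represented by events in some causal net so that, for a set of
parameters of positive measure, all triples in $\cB$ satisfy
(\ref{cb1})--(\ref{cb5}). Call it {\em conjunctively stable\/} if this
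can be done with conjunctive events. The net may have any number of
nodes that no event mentions. Triples outside $\cB$ are allowed to
satisfy (\ref{cb1})--(\ref{cb5}) as well. (In the setting of Chv\'atal
and Wu this allowance changes nothing, as deleting triples creates no
cycle.) If $\cB$ is not stable, then in every causal net, for every
choice of events and every prior density on the parameters, the
statements in $\cB$ hold together with probability zero.

Theorem~\ref{thm1} characterizes the conjunctively stable
betweennesses. Theorem~\ref{thm2} gives a betweenness with property
(\ref{trans}) that is not stable, and Corollary~\ref{cor1} shows that,
in a natural random model, abstract causal betweennesses are rarely
stable. By Theorem~\ref{thm3}, stability is decidable, but unless
$\mathrm{P}=\mathrm{NP}$ it has no characterization that can be tested
in polynomial time.

The independences that hold for all parameters of a {\em given\/} net
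are well understood. For sets of nodes they are described by
$d$-separation (Pearl 2009, Meek 1995). For arbitrary functions of the
nodes they are described by the structural independence of Garrabrant
(2021) and Garrabrant et al.\ (2024), who also note that pairwise
independence without joint independence cannot be structural. We use
both theories. Our question differs from theirs in that the net is
unknown and the data are only statements of causal betweenness among
single events.

Excluding fine-tuning does not by itself produce a linear time. A
betweenness is {\em totally orderable\/} if real numbers can be
assigned to its elements so that, in each of its triples, the middle
number lies strictly between the other two. Reichenbach's example of a
betweenness that is not totally orderable, one element between every
two of three others, satisfies the condition of Theorem~\ref{thm1}.
Moreover, Theorem~\ref{thm1} and Corollary~\ref{cor2} imply that
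testing total orderability, which Opatrn\'y (1979) proved NP-complete,
remains so for conjunctively stable betweennesses.

\section{Results}

Let $\cB$ be a betweenness on $X$. As is usual in abstract convexity
(van de Vel 1993), call a subset $U$ of $X$ {\em convex\/} if
\[
(A,B,C)\in\cB\ \mbox{ and }\ A,C\in U\;\Rightarrow\;B\in U.
\]
The {\em hull\/} $[A,B]$ is the smallest convex set containing $A$ and
$B$. It is found in polynomial time by adding middle elements for as
long as possible. If $\cB$ consists of $(A,B,C)$, $(A,D,B)$, $(D,C,B)$
and their reversals, for instance, then $G(\cB)$ is acyclic and
$C\in[A,B]$.

\begin{thm}\label{thm1}
A betweenness $\cB$ is conjunctively stable if and only if
\begin{equation}\label{hull}
(A,B,C)\in\cB\;\Rightarrow\;C\notin[A,B].
\end{equation}
When {\rm(\ref{hull})} holds, the net can be chosen to consist of
independent coins, with all triples in $\cB$ satisfying
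{\rm(\ref{cb1})--(\ref{cb5})} for all parameters.
\end{thm}

\begin{thm}\label{thm2}
There is an abstract causal betweenness on nine elements that has
property {\rm(\ref{trans})} and is not stable.
\end{thm}

\begin{thm}\label{thm3}
It is decidable whether a given betweenness is stable. The problem is
NP-hard, even when its input is an abstract causal betweenness.
\end{thm}

The stable instances in the proof of Theorem~\ref{thm3} are represented
by conjunctions of disjunctions of outcomes of independent coins. Thus
the problem is already NP-hard when one layer of disjunctions is added
to the events of Theorem~\ref{thm1}. We do not know whether stability
belongs to NP.

Given a linear order $\rho$ on the two-element subsets of $X$, let
$\cB_\rho$ consist of the triples $(A,B,C)$ in which $\{A,C\}$ comes
after both $\{A,B\}$ and $\{B,C\}$. By the theorem of Chv\'atal and Wu,
the abstract causal betweennesses are the betweennesses contained in
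some $\cB_\rho$.

\begin{cor}\label{cor1}
If $\rho$ is chosen uniformly at random, then the probability that
$\cB_\rho$ is stable tends to zero as $|X|$ tends to infinity.
\end{cor}

\begin{cor}\label{cor2}
Every totally orderable betweenness is conjunctively stable.
\end{cor}

\section{Proofs}

We often use one letter for an element and for the event representing
it. Both sides of (\ref{cb4}) are polynomials in the parameter. Hence,
if (\ref{cb4}) holds on a set of positive measure, then it holds for
all parameters.

\bigskip

\noindent{\bf Proof of Theorem~\ref{thm1}.}

\medskip

The ``if'' part: We use a model of common shocks, in the manner of
Marshall and Olkin (1967). Let $\cU$ be a family of convex sets that
includes $X$ and all one-element sets. For each $U$ in $\cU$, toss an
independent coin that shows heads with probability $p_U$, where
$0<p_U<1$. Let $H_A$ be the event that the coins of all sets containing
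$A$ show heads. Then
\begin{equation}\label{coins}
L(H_A,H_B)=\prod_{U\in\cU:\;A,B\in U}p_U^{-1}.
\end{equation}

Consider $(A,B,C)$ in $\cB$ and the events $H_A,H_B,H_C$. If $B\in U$,
then the coin of $U$ contributes the factor $p_U^2$ to both sides of
(\ref{cb4}). If $B\notin U$, then $U$ contains at most one of $A,C$,
and its coin contributes $p_U$ to both sides or $1$ to both sides. So
(\ref{cb4}) holds. The coins of $\{A\}$ and $\{C\}$ give (\ref{cb5}),
and the coin of $X$ gives (\ref{cb1}).

Now let $\cU$ include the hulls of all pairs. Every set in $\cU$
containing $A$ and $C$ contains $B$, whereas, by (\ref{hull}), the set
$[A,B]$ contains $A$ and $B$ but not $C$. Hence (\ref{coins}) gives
(\ref{cb3}). The same argument for $(C,B,A)$ gives (\ref{cb2}).

\medskip

The ``only if'' part: A {\em walk\/} $v_0,\ldots,v_k$ in a net, with
$k\ge0$, may repeat nodes and edges and may traverse edges in either
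direction. A position $i$ is a {\em collision\/} if $0<i<k$ and both of
the edges next to this position point to $v_i$. The walk is {\em open
for\/} a set $K$ of nodes if the positions $i$ with $v_i\in K$ are
exactly its collisions. We use the following form of the $d$-separation
theorem: for disjoint sets $I,J,K$ of nodes, the values on $I$ and on
$J$ are conditionally independent given the values on $K$, for all
parameters, if and only if no walk from $I$ to $J$ is open for $K$.
(See Pearl (2009) and Meek (1995), and Shachter (1998) for the
formulation by walks.)

Let $V(A)$ be the set of nodes fixed by a conjunctive event $A$. We
claim that, for conjunctive $A,B,C$ with $ABC\ne\emptyset$,
\begin{equation}\label{dsep}
\parbox{0.8\textwidth}{(\ref{cb4}) holds for all parameters if and only
if no walk from $V(A)$ to $V(C)$ is open for $V(B)$.}
\end{equation}
Both conditions imply $V(A)\cap V(C)\subseteq V(B)$: the first by
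considering the uniform distribution, the second by considering walks
with $k=0$. The values that $A,B,C$ prescribe are those of a single
state in $ABC$. Renaming the values at each node permutes the
parameters, so if (\ref{cb4}) holds for all parameters with this state,
then it does so with every state. This is conditional independence of
the values on $V(A)-V(B)$ and on $V(C)-V(B)$ given those on $V(B)$, and
(\ref{dsep}) follows.

Now let conjunctive events witness the stability of $\cB$, and let
$(A,B,C)\in\cB$. We shall find a convex set that contains $A$ and $B$
but not $C$.

If $(A,C,B)$ satisfied (\ref{cb4}) for all parameters, we would have
$\Prob(A|B)=\Prob(A|BC)=\Prob(A|C)$, contradicting (\ref{cb3}). So by
(\ref{dsep}) some walk $v_0,\ldots,v_k$ from $V(A)$ to $V(B)$ is open
for $V(C)$. Take a shortest one. Then $v_i\notin V(B)$ whenever $i<k$
and $i$ is not a collision. Furthermore, $v_i\in V(B)$ at every
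collision $i$. Otherwise the walk, cut off at the first collision
outside $V(B)$, would lead from $V(A)$ to $V(C)$ and be open for
$V(B)$.

Say that an element $D$ of $X$ {\em reaches\/} position $i$ if $i$ is
not a collision and $V(D)$ contains $v_i$ as well as the nodes at all
collisions before $i$. Let $U$ be the set of elements that reach some
position. Then $A$ reaches $0$, $B$ reaches $k$, and $C\notin U$.

To see that $U$ is convex, let $(D,E,F)\in\cB$, where $D$ reaches $i$
and $F$ reaches $j$. By symmetry, assume $i\le j$. The nodes at the
collisions before $i$ lie in $V(D)\cap V(F)$, and so in $V(E)$. By
(\ref{dsep}), the walk $v_i,\ldots,v_j$ is not open for $V(E)$. Let $h$
be the first position at which it fails to be. If $h$ were a collision
with $v_h\notin V(E)$, then $v_i,\ldots,v_h$ would be a walk from
$V(D)$ to $V(F)$ open for $V(E)$, which is impossible. So $h$ is not a
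collision and $v_h\in V(E)$. Hence $E$ reaches $h$.

\bigskip

\noindent{\bf Four lemmas.}

\medskip

For arbitrary events we may assume that the net has no edges. Indeed,
introduce an independent {\em source\/} for each node and each
assignment of values to its parents, and let the node copy the source
that its parents select. This leaves the parameters unchanged and turns
every event into a set of joint values of the sources, with the same
probability (see Garrabrant et al.\ 2024, Section 5.2). From now on,
events are subsets of $\prod_{t\in T}\Omega_t$, where $T$ is the set of
sources and $\Omega_t$ is the set of values of $t$.

A {\em factor\/} with {\em block\/} $\beta$, where
$\emptyset\ne\beta\subseteq T$, is a nonempty subset of
$\prod_{t\in\beta}\Omega_t$ that is not a Cartesian product over any
partition of $\beta$ into two nonempty parts. Every nonempty event is a
product of factors whose blocks partition $T$. Lemma~\ref{factor} and
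its proof by polynomials are essentially due to Garrabrant (2021).

\begin{lem}\label{factor}
The factors of a nonempty event $E$ are uniquely determined. Let
$q_t(E)$ be the one whose block contains $t$. If $ABC\ne\emptyset$ and
{\rm(\ref{cb4})} holds for all parameters, then for every $t$ the two
lists
\[
q_t(ABC),\ q_t(B)\qquad\mbox{and}\qquad q_t(AB),\ q_t(BC)
\]
agree up to order.
\end{lem}

\noindent{\em Proof.}
Take an indeterminate $x_{t,a}$ for each source $t$ and each of its
values $a$. For a nonempty subset $E$ of $\prod_{t\in\beta}\Omega_t$,
put
\[
f_E=\sum_{\omega\in E}\ \prod_{t\in\beta}x_{t,\omega_t}.
\]
This polynomial is homogeneous of degree one in the indeterminates of
each source in $\beta$. So if $f_E=gh$, then each such source occurs in
exactly one of $g,h$, and $E$ is the product of the sets indexing the
monomials of $g$ and of $h$. Thus $f_Q$ is irreducible for every factor
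$Q$, and a decomposition of $E$ into factors is a decomposition of
$f_E$ into irreducible polynomials. This proves uniqueness.

By homogeneity, (\ref{cb4}) for all parameters gives the identity
$f_{ABC}f_B=f_{AB}f_{BC}$. Comparing the irreducible polynomials on its
two sides that involve $t$ completes the proof.\hfill$\Box$

\begin{lem}\label{sandwich}
If $E\supseteq E'\supseteq E''\ne\emptyset$ and $q_t(E)=q_t(E'')$, then
the block of $q_t(E)$ is contained in the block of $q_t(E')$.
\end{lem}

\noindent{\em Proof.}
Let $Q=q_t(E)$ have block $\beta$ and let $q_t(E')$ have block
$\gamma$. Fix the sources outside $\beta$ at their values in some point
of $E''$. The resulting sections of $E$ and $E''$ both equal $Q$, and
hence so does the section of $E'$. This last section is the product of
a set on $\beta\cap\gamma$ and a set on $\beta-\gamma$. Since $Q$ is a
factor and $t\in\beta\cap\gamma$, the set $\beta-\gamma$ is
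empty.\hfill$\Box$

\begin{lem}\label{tetrad}
If $(A_1,A_2,A_3)$ and $(A_2,A_3,A_4)$ satisfy
{\rm(\ref{cb1})--(\ref{cb5})} for the same parameter, then there is a
source $t$ such that no three of $q_t(A_1),\ldots,q_t(A_4)$ are equal.
\end{lem}

\noindent{\em Proof.}
Suppose that for every $t$ some factor $Q_t$ occurs at least three
times among $q_t(A_1),\ldots,q_t(A_4)$. If $u$ lies in the block of
$Q_t$, then $Q_u=Q_t$, so the blocks of these factors partition $T$.
Assign each of these factors to an index $i$ such that it is a factor
of all three events $A_j$ with $j\ne i$. Let $Y_i$ be the product of
the factors assigned to $i$, and let $T_i$ be the union of their
blocks. (An empty product has probability one.) Then
\[
A_i=A_i'\times\prod_{j\ne i}Y_j
\]
for some set $A_i'$ on $T_i$. For $\{i,j,k,l\}=\{1,2,3,4\}$ it follows
that
\[
\Prob(A_iA_j)=\Prob(A_i'Y_i)\,\Prob(A_j'Y_j)\,\Prob(Y_k)\,\Prob(Y_l).
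\]
Therefore $\Prob(A_1A_2)\Prob(A_3A_4)=\Prob(A_1A_3)\Prob(A_2A_4)$. But
multiplying the inequalities $\Prob(A_1|A_2)>\Prob(A_1|A_3)$ and
$\Prob(A_4|A_3)>\Prob(A_4|A_2)$ shows that the left side is the
larger.\hfill$\Box$

\bigskip

Let $W$ be a nonempty finite set in which certain pairs are declared
{\em detached}. The {\em frame over\/} $W$ uses $|W|+1$ new elements,
called {\em posts}. It consists of the triples
\[
\begin{array}{ll}
(Z,A,Z')&\mbox{for all $A$ in $W$ and all distinct posts $Z,Z'$,}\\
(A,Z,B)&\mbox{for all detached pairs $\{A,B\}$ and all posts $Z$.}
\end{array}
\]

\begin{lem}\label{frame}
Let events witness the stability of a betweenness that contains the
frame over $W$. For every source $t$ there is a post $Z$ such that
$q_t(AZ)=q_t(A)$ for all $A$ in $W$, and such that every detached pair
has a member $A$ with $q_t(A)=q_t(Z)$.
\end{lem}

\noindent{\em Proof.}
By Lemma~\ref{factor} applied to the triples $(Z,A,Z')$, each $A$ in
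$W$ has $q_t(AZ)\ne q_t(A)$ for at most one post $Z$. Since there are
more than $|W|$ posts, one of them has the first property. The second
property follows from the first and from Lemma~\ref{factor} applied to
$(A,Z,B)$.\hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem~\ref{thm2}.}
Let $W=\{A_1,A_2,A_3,A_4\}$, with all six pairs detached. Let $\cB$
consist of the frame over $W$ and of the {\em path triples\/}
\[
(A_1,A_2,A_3),\quad(A_2,A_3,A_4),\quad(A_3,A_2,A_1),\quad(A_4,A_3,A_2).
\]
This is a betweenness on nine elements. If $(A,B,C)$ and $(A,D,B)$
belong to $\cB$, then the first is a path triple and $D$ is a post, so
$(A,D,C)\in\cB$. Thus $\cB$ has property (\ref{trans}) and is an
abstract causal betweenness. If $\cB$ were stable, then by
Lemma~\ref{frame} three of $q_t(A_1),\ldots,q_t(A_4)$ would be equal
for every $t$, contradicting Lemma~\ref{tetrad}.

\bigskip

\noindent{\bf Proof of Theorem~\ref{thm3}.}

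\medskip

{\em Decidability.}
Let $\cB$ be a stable betweenness on $n$ elements. Fix witnessing
events and a parameter for which all its triples satisfy
(\ref{cb1})--(\ref{cb5}). We shall bound the number of sources and the
number of their values.

For $(A,B,C)$ in $\cB$, let $I$ be the union of the blocks of the
common factors of $B$ and $BC$, and let $J=T-I$. By Lemma~\ref{factor},
the remaining factors of $B$ are factors of $AB$. So, as products of a
set on $I$ and a set on $J$,
\[
B=B_I\times B_J,\quad AB=A'\times B_J,\quad BC=B_I\times C',\quad
ABC=A'\times C'.
\]
Hence (\ref{cb4}) holds for every distribution under which the values
on $I$ are independent of those on $J$. Merge into a single source each
class of sources that none of these partitions separates. At most
$2^{|\cB|}$ sources remain, and the equations (\ref{cb4}) hold whatever
distributions they are given.

The inequalities in (\ref{cb1})--(\ref{cb5}) involve only the $n^2$
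numbers $\Prob(AB)$ with $A,B\in X$, and these depend linearly on the
distribution of any one source. By Carath\'eodory's theorem, applied to
one source after another, we can keep these numbers while giving
positive probability to at most $n^2+1$ values of each source. Discard
the other values, and any source left with one value. The inequalities
are strict, so they hold on an open set of parameters.

It therefore suffices to examine finitely many systems of events. For
each of them, whether the equations hold identically and the
inequalities have a solution is decidable (Tarski 1951).

\medskip

{\em The reduction.}
We reduce from 3SAT (Garey and Johnson 1979). Let $\varphi$ be a
nonempty conjunction of clauses with three literals each. Start with
elements $A_1,A_2,A_3,A_4$. For each $i=1,2,3$ we build two {\em
wings}. A wing has a {\em root\/} $R$, an {\em opposite\/} $R'$, three
new elements called {\em switches}, and some triples $(M,N,M')$ called
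{\em branchings}. In a branching, $N$ is a {\em parent\/} and $M,M'$
are its {\em children}.
\begin{itemize}
\item The $i$-th {\em variable wing\/} has $R=A_i$ and $R'=A_{i+1}$.
For each variable $v$ of $\varphi$, it has new elements $v^0,v^1$ and
the branching $(v^0,R,v^1)$.
\item The $i$-th {\em clause wing\/} has $R=A_{i+1}$ and $R'=A_i$. For
each clause $c$ of $\varphi$, it has new elements $c^1,c^2,c^3,c^*$ and
the branchings $(c^1,R,c^*)$ and $(c^2,c^*,c^3)$.
\end{itemize}
The {\em members\/} of a wing are its root and its new elements;
different wings have different new elements. Let $W$ be the set of all
members of the six wings. Declare the following pairs detached:
\begin{itemize}
\item $\{A_1,A_3\}$, $\{A_1,A_4\}$ and $\{A_2,A_4\}$;
\item any two switches of the same wing;
\item $v^b$ in the $i$-th variable wing and $c^h$ in the $i$-th clause
wing, whenever giving $v$ the value $b$ makes the $h$-th literal of $c$
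false.
\end{itemize}
Let $\cB_\varphi$ consist of the frame over $W$, the four path triples,
and the following triples with their reversals. They are taken for
every wing, every branching $(M,N,M')$ and all distinct switches $S,S'$
of that wing, and every post $Z$:
\[
\begin{array}{lll}
\mbox{(a)}\ (M,N,M'),\quad&\mbox{(b)}\ (N,M,S),\ (N,M',S),\quad&
\mbox{(c)}\ (N,S,R'),\\[3pt]
\mbox{(d)}\ (S,R',S'),&\mbox{(e)}\ (S,R,Z).&
\end{array}
\]
This takes polynomial time.

\medskip

{\em $\cB_\varphi$ is an abstract causal betweenness.}
Call $\{A,B\}$ and $\{B,C\}$ the {\em legs\/} of a triple $(A,B,C)$,
and call $\{A,C\}$ its {\em base}. A pair that is not the base of any
triple is convex. Among the legs of triples other than path triples,
the only bases are the pairs $\{N,S\}$ and $\{S,Z\}$, where $S$ is a
switch, $N$ is a parent in its wing, and $Z$ is a post. The hull
$[N,S]$ consists of $S$, $N$, and the descendants of $N$ in that wing.
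The hull $[S,Z]$ is $[R,S]\cup\{Z\}$. Comparing these hulls with
(a)--(e) and with the frame, we find that
\begin{equation}\label{legs}
\parbox{0.8\textwidth}{the hull of a leg of a triple other than a path
triple misses the third element of that triple and contains at most one
of $A_1,A_2,A_3,A_4$.}
\end{equation}

Let $\cU$ consist of these hulls, the whole ground set, and all
one-element sets. Let $\nu(A,B)$ count the sets in $\cU$ that contain
$A$ and $B$. A convex set containing the base of a triple contains its
legs. So by (\ref{legs}), in each triple other than a path triple,
$\nu$ is larger by at least one on either leg than on the base. Also,
$\nu(A_i,A_j)=1$ for all $i\ne j$. If we add $1/2$ to $\nu$ on the
three pairs $\{A_i,A_{i+1}\}$, we obtain a function that is larger on
the legs than on the base in every triple. Hence $\cB_\varphi$ is a
betweenness and $G(\cB_\varphi)$ is acyclic.

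\medskip

{\em If $\varphi$ is satisfiable, then $\cB_\varphi$ is stable.}
Fix a satisfying assignment. In a variable wing, call {\em heavy\/} the
root and each $v^b$ such that $v$ has value $b$. In a clause wing,
choose for each clause $c$ the index $h$ of a true literal, and call
heavy the root, each such $c^h$, and each $c^*$ with $h\ne1$. All other
members of the wings, including the switches, are {\em light}. A
branching with a heavy parent has a heavy child, and a branching with a
light parent has two light children. No detached pair $\{v^b,c^h\}$ has
two heavy elements.

For each $i=1,2,3$, toss a {\em central\/} coin and one coin for each
light member of the two $i$-th wings, all coins being independent.
Define events $F^i_A$ as follows.
\begin{itemize}
\item If $A$ is a light member of an $i$-th wing, then $F^i_A$ says
that the coin of $A$ shows heads.
\item If $A$ is a heavy member of an $i$-th wing, then $F^i_A$ says
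that the $i$-th central coin, or the coin of some light member of that
wing, shows heads.
\item For every other element $A$, the event $F^i_A$ is certain.
\end{itemize}
Thus the event of any member of an $i$-th wing is contained in the
event of any heavy member of that wing.

We check that, for fixed $i$, these events satisfy (\ref{cb4}) on every
triple of $\cB_\varphi$, whatever the biases of the coins. It suffices
that
\begin{itemize}
\item[(i)] the middle event be contained in one of the outer events, or
\item[(ii)] one of the outer events use no coin used by the other two
events.
\end{itemize}
The path triples, the triples $(Z,A,Z')$, the triples (e), and the
triples of the other four wings all have a certain outer event, so (i)
applies. In the $i$-th wings, (i) applies to (a), (b), (c) when $N$ is
heavy, and (ii) applies to them when $N$ is light. Condition (ii) also
applies to (d). Finally, consider $(A,Z,B)$ with $\{A,B\}$ detached and
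neither outer event certain. Either $A,B$ are both light, or they lie
in different wings and one of them is light. In both cases (ii)
applies.

Put $F_A=F^1_AF^2_AF^3_A$ and fix any biases. All these events contain
the outcome in which every coin shows heads, so all $L(F_A,F_B)$ are
positive. The events $F^i_{A_i}$ and $F^i_{A_{i+1}}$ are disjunctions
with one coin in common, and so they are positively correlated. Hence
\begin{equation}\label{path}
L(F_{A_i},F_{A_{i+1}})>1=L(F_{A_1},F_{A_3})=L(F_{A_2},F_{A_4})
\qquad(i=1,2,3).
\end{equation}

Now take the events $H_A$ from the proof of Theorem~\ref{thm1}, built
on new coins for the present family $\cU$, and put $E_A=F_AH_A$. By
independence, the events $E_A$ satisfy (\ref{cb4}) and (\ref{cb5}) on
all triples of $\cB_\varphi$ for all parameters. If every $p_U$ equals
$\varepsilon$, then by (\ref{coins})
\[
L(E_A,E_B)=L(F_A,F_B)\,\varepsilon^{-\nu(A,B)}.
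\]
For small $\varepsilon$ this gives (\ref{cb1}) on all triples, and it
gives (\ref{cb2}) and (\ref{cb3}) on all but the path triples. On the
path triples, $\nu$ is constant and (\ref{path}) gives (\ref{cb2}) and
(\ref{cb3}). These strict inequalities persist on an open set of
parameters.

\medskip

{\em If $\cB_\varphi$ is stable, then $\varphi$ is satisfiable.}
Take witnessing events, a source $t$ given by Lemma~\ref{tetrad}, and a
post $Z$ given by Lemma~\ref{frame} for this $t$. Write $q$ for $q_t$
and put $Q_0=q(Z)$. Call an element $A$ of $W$ {\em active\/} if
$q(A)\ne Q_0$. No detached pair has two active elements. By the choice
of $t$, at least two of $A_1,\ldots,A_4$ are active. So $A_i$ and
$A_{i+1}$ are active for some $i$.

Consider either of the two $i$-th wings, and put $Q=q(R)$. Both $Q$ and
$q(R')$ differ from $Q_0$. At most one of the three switches is active.
By Lemma~\ref{factor} applied to (d), at most one switch $S$ has
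$q(SR')\ne q(R')$. So some switch $S$ has $q(S)=Q_0$ and
$q(SR')\ne Q_0$. Lemma~\ref{factor} applied to (c) now gives
\begin{equation}\label{switch}
q(NS)=Q_0\quad\mbox{for every parent $N$ in the wing.}
\end{equation}
In particular, $q(RS)=Q_0$. Since $q(RZ)=q(R)=Q$, Lemma~\ref{factor}
applied to (e) gives $q(SRZ)=Q_0$. Lemma~\ref{sandwich} applied to
$Z\supseteq RZ\supseteq SRZ$ then shows that
\begin{equation}\label{blocks}
\mbox{the block of $Q_0$ is contained in the block of $Q$.}
\end{equation}

We claim that every branching of the wing whose parent $N$ has $q(N)=Q$
has a child $M$ with $q(M)=Q$. By Lemma~\ref{factor} applied to (a),
one of its children $M$ has $q(NM)=Q$. By Lemma~\ref{factor} applied to
(b), either $q(M)=Q$ or $q(NMS)=Q$. Suppose the latter. By
(\ref{switch}), the events $N\supseteq NS\supseteq NMS$ then have the
factors $Q,Q_0,Q$ at $t$. Lemma~\ref{sandwich} and (\ref{blocks}) show
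that $Q$ and $Q_0$ have the same block. Projecting the three events
onto this block gives $Q\supseteq Q_0\supseteq Q$, which contradicts
$Q\ne Q_0$. This proves the claim.

Starting from the roots, the claim yields an active $v^b$ in the $i$-th
variable wing for every variable $v$, and an active $c^h$ with
$h\in\{1,2,3\}$ in the $i$-th clause wing for every clause $c$. Give
each $v$ a value $b$ such that $v^b$ is active. Since no detached pair
has two active elements, the $h$-th literal of $c$ is true whenever
$c^h$ is active. So $\varphi$ is satisfied.

\bigskip

\noindent{\bf Proof of Corollary~\ref{cor1}.}
Place copies of the betweenness of Theorem~\ref{thm2} on
$\lfloor|X|/9\rfloor$ disjoint subsets of $X$. Its graph is acyclic and
has $36$ vertices, so each copy is contained in $\cB_\rho$ with
probability at least $1/36!$, independently of the others. If some copy
is contained in $\cB_\rho$, then $\cB_\rho$ is not stable.

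\bigskip

\noindent{\bf Proof of Corollary~\ref{cor2}.}
Let $\tau(A)$ be the number assigned to $A$, and let $(A,B,C)\in\cB$.
The elements $D$ with $\tau(D)$ in the closed interval between
$\tau(A)$ and $\tau(B)$ form a convex set that contains $A$ and $B$ but
not $C$. So (\ref{hull}) holds.

\bigskip

\noindent{\bf\Large References}

\medskip
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Chv\'atal, V., Mat\'u\v{s}, F. \& Zw\'ol\v{s}, Y. (2016). Patterns of
conjunctive forks. arXiv:1608.03949.

Chv\'atal, V. \& Wu, B. (2012). On Reichenbach's causal betweenness.
{\em Erkenntnis, 76,\/} 41--48. arXiv:0902.1763.

Garey, M.R. \& Johnson, D.S. (1979). {\em Computers and
Intractability.\/} (San Francisco: W.H. Freeman.)

Garrabrant, S. (2021). Temporal inference with finite factored sets.
arXiv:2109.11513.

Garrabrant, S., Mayer, M.G., Wache, M., Lang, L., Eisenstat, S. \&
Dell, H. (2024). Factored space models: Towards causality between
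levels of abstraction. arXiv:2412.02579.

Marshall, A.W. \& Olkin, I. (1967). A multivariate exponential
distribution. {\em Journal of the American Statistical Association,
62,\/} 30--44.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian
networks. (In {\em Proceedings of the Eleventh Conference on
Uncertainty in Artificial Intelligence\/} (pp.~411--418).)

Opatrn\'y, J. (1979). Total ordering problem. {\em SIAM Journal on
Computing, 8,\/} 111--114.

Pearl, J. (2009). {\em Causality,\/} second edition. (Cambridge:
Cambridge University Press.)

Reichenbach, H. (1956). {\em The Direction of Time.\/} (Berkeley:
University of California Press.)

Shachter, R.D. (1998). Bayes-ball: The rational pastime. (In {\em
Proceedings of the Fourteenth Conference on Uncertainty in Artificial
Intelligence\/} (pp.~480--487).)

Spirtes, P., Glymour, C. \& Scheines, R. (2000). {\em Causation,
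Prediction, and Search,\/} second edition. (Cambridge, MA: MIT Press.)

Tarski, A. (1951). {\em A Decision Method for Elementary Algebra and
Geometry.\/} (Berkeley: University of California Press.)

van de Vel, M.L.J. (1993). {\em Theory of Convex Structures.\/}
(Amsterdam: North-Holland.)

Wood, C.J. \& Spekkens, R.W. (2015). The lesson of causal discovery
algorithms for quantum correlations: Causal explanations of
Bell-inequality violations require fine-tuning. {\em New Journal of
Physics, 17,\/} 033002.

\end{document}
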